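# The Second-Order Cost of Anytime-Valid Tests for Composite Nulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an alternative $P$, a level-$\alpha$ power-one test of a null $\mathcal P_0$ needs at least $\log(1/\alpha)/\gamma(P)$ observations on average, where $\gamma=\mathrm{KL}_{\inf}$. For convex weakly compact nulls, this bound is known to be attainable to first order at each fixed $P$. We study how many further observations are needed. The answer is governed by the worst-case bias $b_n$ of the plug-in estimator of $\gamma$.

We construct a test whose excess is bounded nonasymptotically by $b_1+\dots+b_n$, up to logarithmic terms, simultaneously over all levels and alternatives. We also prove three converses. First-order optimality can hold uniformly over separated alternatives if and only if $\gamma$ is bounded and $b_n\to0$. When the growth exponent of $nb_n$ exceeds $1/2$, no test improves on our exponent. For every growth rate, no test based on predictable bets improves on our bound by more than logarithmic factors. For a Wasserstein ball in dimension $d\ge3$, the optimal second-order term is $\log^{d/(d+1)}(1/\alpha)$, within a factor of order $\log\log(1/\alpha)$ on either side.

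## 1 Introduction

Let $\mathcal X$ be a Polish space, and let $\mathcal P_0$ be a nonempty proper subset of the Borel probability measures on $\mathcal X$. We observe an i.i.d. stream $X_1,X_2,\dots$ with unknown law $P$, and test
$$H_0:P\in\mathcal P_0\qquad\text{against}\qquad H_1:P\notin\mathcal P_0 .$$
A level-$\alpha$ test is a possibly randomized stopping time $\tau$ with $\mathbb P_Q(\tau<\infty)\le\alpha$ for all $Q\in\mathcal P_0$. Stopping means rejecting $H_0$. Throughout,
$$L=\log(1/\alpha),\qquad \gamma(P)=\inf_{Q\in\mathcal P_0}\mathrm{KL}(P\|Q),\qquad \Gamma=\sup_P\gamma(P).$$

The main theorem of Shekhar (2025, Theorem 3.1) gives tests with $\mathbb E_P[\tau_\alpha]=(1+o(1))L/\gamma(P)$. It assumes that $\mathcal P_0$ is convex and weakly compact, and places four further conditions on an auxiliary function class. Later work removed those four conditions. These general results do not quantify the $o(1)$ term or say when it can be made uniform in $P$. We address both questions.

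Section 1.1 sets up the criteria, and Section 1.2 reviews earlier work. Section 2 treats a bounded class of bets. Section 3 contains the main theorem, its converses and an example. The proofs are in the appendices.

### 1.1 Preliminaries

We write $\mu f=\int f\,d\mu$, and $\widehat P_n$ for the empirical measure of $X_1,\dots,X_n$. A *bet*, or e-variable, is a Borel function $E\ge0$ with $QE\le1$ for all $Q\in\mathcal P_0$.

**Fact 1 (Lower Bound; Agrawal, Ram and Ramdas, 2025).** If a level-$\alpha$ test has $\mathbb E_P[\tau]\le n$, then $n\gamma(P)\ge L$.

We measure a test by how nearly it reverses this implication.

**Definition 1 (Overhead).** A family $(\tau_\alpha)$ of level-$\alpha$ tests has *overhead* $\rho:\mathbb N\to[0,\infty)$ if, for all $\alpha\in(0,1)$, $P$ and $n$,
$$n\gamma(P)\ge L+\rho(n)\quad\Longrightarrow\quad\mathbb E_P[\tau_\alpha]\le n.\tag{1}$$
The *optimal overhead* $\rho^*(n)$ is the infimum of the values $\rho(n)$ for which some family satisfies (1) at this one $n$. That family may depend on $n$.

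Suppose $\rho$ is nondecreasing and $o(n)$, and fix $g>0$. For small $\alpha$ we have $\rho(\lceil2L/g\rceil)\le L$, and then (1) gives
$$\mathbb E_P[\tau_\alpha]\le\frac{L+\rho(\lceil2L/g\rceil)}{\gamma(P)}+1\qquad\text{for all }P\text{ with }\gamma(P)\ge g.\tag{2}$$
So the overhead bounds the second-order term of the expected stopping time.

**Definition 2 (Uniform Optimality).** A family is *uniformly optimal* if, for every $g>0$,
$$\limsup_{\alpha\downarrow0}\ \sup_{P:\gamma(P)\ge g}\ \gamma(P)\,\mathbb E_P[\tau_\alpha]/L\le1 .$$

**Definition 3 (Plug-in Bias).** When $\Gamma<\infty$, let
$$b_n(P)=\mathbb E_P[\gamma(\widehat P_n)]-\gamma(P),\qquad b_n=\sup_Pb_n(P).$$

For a convex null, $\gamma$ is convex, so $b_n(P)\ge0$. It is also nonincreasing in $n$, because $\widehat P_{n+1}$ is the average of its leave-one-out versions.

### 1.2 Related Work and Overview of Our Results

Shekhar (2025) builds an e-process by maximizing an empirical Donsker–Varadhan (DV) objective over a function class. His conditions (A2)–(A5) require that class to represent $\gamma$ exactly, to satisfy two moment bounds, and to obey a uniform law of large numbers. We borrow his use of the DV formula together with Sion's theorem.

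The first-order theory has since become very general. Ram and Ramdas (2026a) obtain growth-optimal e-processes for weakly compact nulls, and Ram and Ramdas (2026b) identify the optimal growth rate for an arbitrary null. Ramdas (2026) characterizes when one family of tests attains the sharp first-order constant at every alternative, and Degenne and Serré (2026) prove related results. These papers cover the pointwise statement in Theorem 3.1(a) below, which we do not claim as new. Ramdas (2026) also characterizes uniform bounds of order $O(L)$. Definition 2 asks in addition for the sharp constant.

Finer results are available for particular nulls. Saha and Ramdas (2026) prove logarithmic regret for total variation balls on a finite alphabet. Deep and Agrawal (2026) prove a central limit theorem for the stopping time in bounded mean testing. We know of no earlier description of the second-order term for general convex nulls.

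Our proofs use several existing ideas.

- The test normalizes a maximized likelihood in the manner of Shtarkov (1987). Such normalizers are usually bounded through entropy or Rademacher complexity (Cesa-Bianchi and Lugosi, 2001; Grünwald and Mehta, 2019).
- Concentration of the excess empirical risk was studied by Boucheron and Massart (2011).
- Conditioning on some coordinates to make others nearly independent is the correlation rounding of Raghavendra and Tan (2012).
- Moment-matched priors come from functional estimation (Lepski, Nemirovski and Spokoiny, 1999; Wu and Yang, 2016). Niles-Weed and Rigollet (2022) give related lower bounds for estimating Wasserstein distances.

**Overview of our results.** Theorem 2.1 bounds the logarithm of the Shtarkov normalizer of any bounded convex class by its cumulative plug-in bias. It uses no entropy bound or uniform law of large numbers. Theorem 3.1 turns this into a nonasymptotic strengthening of Shekhar's theorem. Theorem 3.2 shows that the same bias gives lower bounds for each individual null. Proposition 1 computes the resulting rate for a Wasserstein ball.

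## 2 Bounded Classes of Bets

In this section $\mathcal P_0$ is arbitrary. For $\Lambda\ge1$, a *$\Lambda$-class* is the convex hull $\mathcal E$ of countably many bets with values in $[e^{-\Lambda},e^\Lambda]$. Countability makes the suprema below measurable. Define
$$\gamma_{\mathcal E}(P)=\sup_{E\in\mathcal E}P\log E,\qquad b_n(\mathcal E)=\sup_P\big\{\mathbb E_P[\gamma_{\mathcal E}(\widehat P_n)]-\gamma_{\mathcal E}(P)\big\},$$
$$S_n(\mathcal E)=\sup_{Q\in\mathcal P_0}\mathbb E_Q\big[e^{n\gamma_{\mathcal E}(\widehat P_n)}\big].$$
The functional $\gamma_{\mathcal E}$ is convex, so $b_n(\mathcal E)$ is nonnegative and nonincreasing. Also $\gamma_{\mathcal E}\le\gamma$, by Fact 2 in Appendix A.

**Construction of the test.** Given a $\Lambda_j$-class $\mathcal E_j$ for each $j\ge1$, let
$$W_n=\sum_{j\ge1}\frac{\exp\big(n\gamma_{\mathcal E_j}(\widehat P_n)\big)}{j(j+1)\,n(n+1)\,S_n(\mathcal E_j)},\qquad\tau_\alpha=\inf\{n\ge1:W_n\ge1/\alpha\}.\tag{3}$$
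Under every null, $\sum_nW_n$ has mean at most one. Hence $(W_n)$ is an e-process and $\tau_\alpha$ has level $\alpha$. The performance of the test depends on the size of $S_n$.

**Theorem 2.1.**

(a) For every $\Lambda$-class $\mathcal E$ and every $n$,
$$\log S_n(\mathcal E)\le1800\,\Lambda\sum_{m=1}^nb_m(\mathcal E).$$

(b) The test (3) satisfies $\mathbb E_P[\tau_\alpha]\le n$ whenever, for some $j$,
$$n\gamma_{\mathcal E_j}(P)\ge L+1800\,\Lambda_j\sum_{m=1}^nb_m(\mathcal E_j)+2\log\big((n+1)(j+1)\big)+2\Lambda_j .$$

The proof is in Appendix B. The difficulty in (a) is that $S_n$ is driven by exponentially rare samples, whereas $b_m$ describes typical ones. We tilt the null towards the rare samples. After conditioning on its first coordinates, the tilted law is close enough to an i.i.d. law for the bias bound to apply.

**Remark 1.** Suppose the bets generating $\mathcal E$ have Rademacher complexity at most $R_n$ under every law. Symmetrization and contraction then give $b_n(\mathcal E)\le2e^\Lambda R_n$. Standard complexity bounds therefore give explicit rates in (b), even when $\Gamma=\infty$.

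## 3 Extension to All Alternatives

From now on we keep only the first of Shekhar's five conditions.

**Assumption 1.** The null $\mathcal P_0$ is convex and weakly compact.

By Lemma 3 in Appendix F, there are bets $E^{(1)},E^{(2)},\dots$ with bounded logarithms such that $\gamma(P)=\sup_iP\log E^{(i)}$ for all $P$. If $\Gamma<\infty$, every bet is at most $e^\Gamma$.

**Definition 4 (Plug-in Test).** Let $\mathcal D_i$ be the convex hull of $\{(iE^{(l)}+1)/(i+1):l\ge1\}$. The *plug-in test* is (3) with $\mathcal E_{2i-1}=\{E^{(i)}\}$ and $\mathcal E_{2i}=\mathcal D_i$. If $\Gamma=\infty$, we take $\mathcal E_{2i}=\{E^{(i)}\}$ instead.

**Theorem 3.1.** Under Assumption 1, the plug-in test has level $\alpha$ and the following properties.

(a) For every $P\notin\mathcal P_0$, $\ \limsup_{\alpha\downarrow0}\mathbb E_P[\tau_\alpha]/L\le1/\gamma(P)$.

(b) If $\Gamma<\infty$, the test has overhead
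$$\rho_0(n)=2000\,(1+\Gamma+\log n)\Big(1+\sum_{m=1}^nb_m\Big).$$

The next theorem shows how far (b) is from the best possible. A *betting test* stops when $\prod_{i\le n}E_i(X_i)$ first reaches $1/\alpha$, where each bet $E_i$ is chosen measurably from $\alpha$ and $X_1,\dots,X_{i-1}$. This covers Shekhar's DV test for any function class, its countable mixtures, and its variants with any other learning rule.

For a nonnegative sequence $f$, write
$$\operatorname{ex}(f)=\inf\{\beta\ge1/2:f(n)=O(n^\beta)\}.$$

**Theorem 3.2.** Let Assumption 1 hold.

(a) A uniformly optimal family exists if and only if $\Gamma<\infty$ and $b_n\to0$. In that case the plug-in test is uniformly optimal. If $\Gamma=\infty$, every level-$\alpha$ test has $\sup_{\gamma(P)\ge g}\mathbb E_P[\tau]=\infty$ for every $g>0$.

(b) If $\Gamma<\infty$, then
$$\operatorname{ex}(\rho^*)=\operatorname{ex}(\rho_0)=\operatorname{ex}(nb_n).$$
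If moreover $nb_n\asymp n^\beta$ with $1/2<\beta<1$, then for some $C$ and all large $n$,
$$n^\beta(\log n)^{-C}\le\rho^*(n)\le\rho_0(n)\le Cn^\beta\log n .$$

(c) Suppose $\Gamma<\infty$ and some family of betting tests has a nondecreasing overhead $\rho$. Then, for an integer $C$ depending only on $\Gamma$ and all $n$,
$$\rho_0(n)\le C\log^3(2n)\,\big(\rho(Cn)+\log(2n)\big).$$
If $\rho(n)=O(n^\beta)$ with $\beta>0$, then $nb_n=O(n^\beta)$ and $\rho_0(n)=O(n^\beta\log n)$.

The two theorems are proved in Appendices C and D.

**Remark 2.** The condition $\Gamma<\infty$ in Theorem 3.1(b) cannot be weakened. By Theorem 3.2(a), no family has a finite overhead without it.

**Remark 3.** Pointwise and uniform optimality differ. Let $\mathcal P_0$ be the total variation ball of radius $r\in(0,1)$ around the uniform law on $[0,1]$. Then $\Gamma=\log(1/r)$, and every finitely supported law has $\gamma=\Gamma$. Hence $b_n=\Gamma$ for all $n$, and no family is uniformly optimal.

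### 3.1 A Nonparametric Example

Let $\mathcal X=[0,1]^d$ with $d\ge3$. Let $U$ be the uniform law and $\mathsf W_1$ the Euclidean Wasserstein distance. For $0<r<1/2$, the null
$$\mathcal P_0=\{Q:\mathsf W_1(Q,U)\le r\}$$
satisfies Assumption 1. We place no smoothness condition on the alternatives.

**Proposition 1.** For this null, $\Gamma<\infty$ and $b_n\asymp n^{-1/(d+1)}$. Fix $0<g<\frac12\log\frac1{2r}$. There are $c,C>0$ such that, for all small $\alpha$,
$$c\,\frac{L^{d/(d+1)}}{\log L}\ \le\ \inf_\tau\sup_{P:\gamma(P)\ge g}\Big\{\mathbb E_P[\tau]-\frac L{\gamma(P)}\Big\}\ \le\ C\,L^{d/(d+1)}\log L .$$
The infimum is over all level-$\alpha$ tests, and the plug-in test achieves the upper bound.

The proof is in Appendix E. The convergence rate $n^{-1/d}$ of empirical measures in $\mathsf W_1$ would suggest the smaller exponent $1-1/d$. The larger exponent comes from alternatives that rarely visit a region on which their closest null has constant mass.

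### 3.2 Practical Aspects

The normalizers in (3) need not be computed. Given nonincreasing bounds $\bar b_m\ge b_m(\mathcal E)$, one may replace $S_n(\mathcal E)$ by $\exp(1800\Lambda\sum_{m\le n}\bar b_m)$. The level is preserved, and Theorem 2.1(b) holds with $\bar b_m$ by the same proof. Each statistic $\gamma_{\mathcal E}(\widehat P_n)$ is the value of a concave maximization problem. We have not optimized constants, and we make no claim about running time.

## 4 Conclusion

For a convex weakly compact null, the plug-in bias of $\mathrm{KL}_{\inf}$ decides whether the information bound can be attained uniformly. It also determines the exponent of the optimal overhead whenever that exponent exceeds $1/2$. At or below $1/2$, our converse covers only betting tests. Finding the optimal overhead among all tests in that range, and closing the logarithmic gaps, remain open.

## A Additional Background

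Let $\phi(u)=e^u-1-u$. We use the elementary bounds
$$\phi(u)\le\tfrac12u^2e^{u_+},\qquad u^2\le(2+u_+)\,\phi(-u).\tag{4}$$
For $u\ge0$, the second is equivalent to $\tanh(u/2)\le u/2$. The other cases follow from Taylor's formula.

**Fact 2 (Donsker–Varadhan).** For bounded measurable $f$, we have $Pf-\log Qe^f\le\mathrm{KL}(P\|Q)$. On a Polish space, the supremum of the left side over bounded continuous $f$ equals $\mathrm{KL}(P\|Q)$.

**Fact 3 (Sion, 1958).** Let $K$ and $F$ be convex subsets of topological vector spaces, with $K$ compact. Let $\Phi:K\times F\to\mathbb R$ be convex and continuous in its first argument, and concave and continuous in its second. Then $\inf_K\sup_F\Phi=\sup_F\inf_K\Phi$.

**Fact 4 (Boucheron, Lugosi and Massart, 2013, Theorem 6.6).** Let $Z$ be a bounded function of independent variables $X_1,\dots,X_k$. Let $Z_i$ be any bounded function of all of them except $X_i$. Then, for real $t$,
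$$t\,\mathbb E[Ze^{tZ}]-\mathbb E[e^{tZ}]\log\mathbb E[e^{tZ}]\le\sum_i\mathbb E\big[e^{tZ}\phi(-t(Z-Z_i))\big].$$

**Fact 5 (Wu, 2000, Proposition 3.1).** Let $F$ be an integrable functional of a Poisson process with intensity $\nu$. Let $D_zF$ be the change in $F$ when the point $z$ is added. If $|D_zF|\le a$ and $\int(D_zF)^2\,d\nu(z)\le v$, then for $x>0$,
$$\mathbb P(|F-\mathbb EF|>x)\le2\exp\Big(-\frac x{2a}\log\Big(1+\frac{ax}v\Big)\Big).$$

## B Proof of Theorem 2.1 (Bounded Classes)

In this appendix, $b_m$ means $b_m(\mathcal E)$, $H_n=\sum_{m\le n}b_m$, and $\lambda=1/(16\Lambda)$. We first extend the bias bound to dependent samples.

**Lemma 1.** Let $k=2m$, and let $R$ be a law on $\mathcal X^k$ whose marginals all equal $P$. Then
$$\mathbb E_R[\gamma_{\mathcal E}(\widehat P_k)]\le\gamma_{\mathcal E}(P)+3b_m+\frac{\mathrm{KL}(R\|P^k)}{\lambda k}.$$

*Proof.* Fix $\varepsilon>0$ and $E_*\in\mathcal E$ with $P\log E_*\ge\gamma_{\mathcal E}(P)-\varepsilon$. For $x\in\mathcal X^k$ and $A\subseteq[k]$, let
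$$G(A)=\sup_{E\in\mathcal E}\sum_{i\in A}\log\frac{E(x_i)}{E_*(x_i)}\ \ge0 .$$
Let $u_s$ be the average of $G(A)/s$ over all sets $A$ of size $s$.

*Step 1: deleting one point.* Fix $A$ of size $s\ge2$, and put $d_i=G(A)-G(A\setminus\{i\})$ for $i\in A$. The supremum defining $G(A)$ is attained at a vector $(e_i)$ in the closure of the bounded convex set $\{(E(x_i))_{i\in A}:E\in\mathcal E\}$. Put $\ell_i=\log(e_i/E_*(x_i))$. Then $\sum_i\ell_i=G(A)$, $d_i\le\ell_i$, and $|d_i|,|\ell_i|\le2\Lambda$.

The derivative of the objective at $(e_i)$ in the direction of $E_*$ is nonpositive, which means $\sum_ie^{-\ell_i}\le s$. Hence $\sum_i\phi(-\ell_i)\le G(A)$, and (4) gives $\sum_i\ell_i^2\le4\Lambda G(A)$. Since $d_i^2-\ell_i^2\le4\Lambda(\ell_i-d_i)$, we obtain
$$\sum_{i\in A}d_i^2\le4\Lambda\Big[G(A)+\Big(G(A)-\sum_{i\in A}d_i\Big)\Big].\tag{5}$$
The term in round brackets is nonnegative, and its average over $|A|=s$ is $s(s-1)(u_{s-1}-u_s)$. In particular, $u_s$ is nonincreasing.

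*Step 2: subsampling.* We claim that, for every $x$,
$$u_m-u_k\le b_m.\tag{6}$$
Write $P_A$ for the empirical measure of $(x_i)_{i\in A}$. The terms involving $E_*$ cancel, so $u_m-u_k$ is the average of $\gamma_{\mathcal E}(P_A)-\gamma_{\mathcal E}(P_{[k]})$ over $|A|=m$.

We compare sampling with and without replacement, as in Hoeffding (1963). Draw $m$ indices with replacement, and enlarge the set of distinct indices uniformly at random to a set $A$ of size $m$. Then $A$ is uniform. By symmetry, the empirical measure of the draws has conditional mean $P_A$ given $A$. Jensen's inequality therefore bounds $u_m-u_k$ by the bias of $m$ i.i.d. draws from $P_{[k]}$. This proves (6).

*Step 3: a self-bounding function.* Let $\mathsf{Av}$ denote averaging over $s$ uniform on $\{m+1,\dots,k\}$ and then over $A$ uniform of size $s$. Define
$$Z=\mathsf{Av}\big[\tfrac ksG(A)\big]+kb_m,\qquad Z_i=\mathsf{Av}\big[\tfrac ksG(A\setminus\{i\})\big]+kb_m .$$
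Then $Z_i$ does not depend on $x_i$, and $|Z-Z_i|\le2\Lambda$. By monotonicity of $u_s$,
$$G([k])+kb_m\le Z\le ku_m+kb_m.\tag{7}$$
Jensen's inequality, (5), the bound $k/s\le2$ and (6) give
$$\sum_i(Z-Z_i)^2\le\frac{4\Lambda}m\sum_{s=m+1}^k\big[2ku_s+k^2(u_{s-1}-u_s)\big]=8\Lambda\big[Z-kb_m+k(u_m-u_k)\big]\le8\Lambda Z .$$

*Step 4: the exponential moment.* Let $\psi(t)=\log\mathbb E_{P^k}[e^{tZ}]$. For $0<t\le\lambda$ we have $|t(Z-Z_i)|\le1/8$, so $\phi(-t(Z-Z_i))\le t^2(Z-Z_i)^2$. Fact 4 yields $t\psi'-\psi\le8\Lambda t^2\psi'$.

Thus $(1/t-8\Lambda)\psi(t)$ is nonincreasing, with limit $\mathbb EZ$ as $t\downarrow0$. At $t=\lambda$ this gives $\psi(\lambda)\le2\lambda\mathbb EZ$. Since $\mathbb Eu_m\le b_m+\varepsilon$, the two sides of (7) imply
$$\log\mathbb E_{P^k}\big[e^{\lambda G([k])}\big]\le\lambda k(3b_m+2\varepsilon).$$
The marginals of $R$ equal $P$, so $\mathbb E_R[G([k])]\ge k\big(\mathbb E_R[\gamma_{\mathcal E}(\widehat P_k)]-\gamma_{\mathcal E}(P)\big)$. Apply Fact 2 to $\lambda G([k])$ and let $\varepsilon\downarrow0$. ∎

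**The normalizer.** Fix $Q\in\mathcal P_0$, and let $S=\mathbb E_Q[e^{n\gamma_{\mathcal E}(\widehat P_n)}]$. Let $R$ be the exchangeable law with density $e^{n\gamma_{\mathcal E}(\widehat P_n)}/S$ with respect to $Q^n$. This density is bounded away from zero and infinity, so all divergences below are finite.

For $0\le j<n$, let $R_j$ be the conditional law of $X_{j+1}$ given $X_1,\dots,X_j$. Put
$$a_j=\mathbb E_R[\mathrm{KL}(R_j\|Q)],\qquad v=\mathbb E_R[\gamma_{\mathcal E}(\widehat P_n)].$$
By the chain rule,
$$\log S=nv-\mathrm{KL}(R\|Q^n)=\sum_{j<n}(v-a_j).$$
Given the first $j$ coordinates, every later coordinate has law $R_j$. Hence $a_i-a_j=\mathbb E_R[\mathrm{KL}(R_i\|R_j)]\ge0$ for $i\ge j$.

Suppose $j+2m<n$, and consider the conditional law of the block $X_{j+1},\dots,X_{j+2m}$ given the first $j$ coordinates. Its expected divergence from the product law $R_j^{2m}$ is
$$\sum_{i=j}^{j+2m-1}(a_i-a_j)\le2m\,(a_{j+2m}-a_j).$$
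By convexity and exchangeability, $\gamma_{\mathcal E}$ of the block's empirical measure has mean at least $v$. Also $\gamma_{\mathcal E}(R_j)\le\mathrm{KL}(R_j\|Q)$. Applying Lemma 1 conditionally and averaging gives
$$v\le a_j+3b_m+(a_{j+2m}-a_j)/\lambda .$$
Set $\delta_j=(v-a_j)_+$ for $j<n$, and $\delta_j=0$ for $j\ge n$. This sequence is nonincreasing, and for all $j\ge0$ and $m\ge1$,
$$\delta_{j+2m}\le(1-\lambda)\delta_j+3\lambda b_m.\tag{8}$$
Moreover $v\le\mathbb E_R[\gamma_{\mathcal E}(\widehat P_1)]\le a_0+b_1$, so $\delta_0\le b_1$.

Let $J=\lceil2/\lambda\rceil\le33\Lambda$ and $t_q=2J\,2^q$ for $q\ge0$. Applying (8) $J$ times with $m=2^q$ gives
$$\delta_{t_{q+1}}\le\delta_{t_q}/4+3b_{2^q}.$$
So $y_q=2^q\delta_{t_q}$ satisfies $y_{q+1}\le y_q/2+6\cdot2^qb_{2^q}$, and $y_{q+1}=0$ once $2^q>n$. Since $\sum_{2^q\le n}2^qb_{2^q}\le2H_n$, summing gives $\sum_qy_q\le2b_1+24H_n$. Therefore
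$$\log S\le\sum_j\delta_j\le2J\Big(b_1+\sum_qy_q\Big)\le54JH_n\le1800\Lambda H_n .$$
This proves (a).

**Expected stopping time.** Fix $j$ as in (b), and write $\mathcal E=\mathcal E_j$ and $\Lambda=\Lambda_j$. For integers $i\ge0$, let
$$h(i)=1800\Lambda H_i+2\log((i+1)(j+1)),$$
and interpolate linearly. The function $h$ is nonnegative, nondecreasing and concave. By hypothesis, some $E\in\mathcal E$ has $nP\log E>L+\Lambda+h(n)$.

Let $T$ be the first $i\ge1$ with $\sum_{l\le i}\log E(X_l)\ge L+h(i)$. By (a), $\tau_\alpha\le T$. For any $N$, the sum at time $T\wedge N$ is at most $L+\Lambda+h(T\wedge N)$. With $y=\mathbb E_P[T\wedge N]$, Wald's identity and Jensen's inequality give
$$P\log E\le(L+\Lambda+h(y))/y .$$
The right side is nonincreasing in $y$, so $y<n$. Let $N\to\infty$. ∎

## C Proof of Theorem 3.1 (All Alternatives)

If $P\notin\mathcal P_0$, then $\gamma(P)>0$, because the infimum defining it is attained (Lemma 3). A singleton class has zero bias. So Theorem 2.1(b) gives
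$$\limsup_{\alpha\downarrow0}\mathbb E_P[\tau_\alpha]/L\le1/P\log E^{(i)}$$
whenever $P\log E^{(i)}>0$. Optimizing over $i$ proves (a).

For (b), note that $\mathcal D_n$ is a $\Lambda$-class with $\Lambda=1+\Gamma+\log n$, and that
$$\gamma-1/n\le\gamma_{\mathcal D_n}\le\gamma.\tag{9}$$
Hence $\sum_{m\le n}b_m(\mathcal D_n)\le1+\sum_{m\le n}b_m$. Apply Theorem 2.1(b) with $j=2n$. Since $\log((n+1)(2n+1))\le2\Lambda$, its hypothesis holds as soon as
$$n\gamma(P)\ge L+1800\Lambda\Big(1+\sum_{m\le n}b_m\Big)+6\Lambda+1 .$$
This is implied by $n\gamma(P)\ge L+\rho_0(n)$. ∎

## D Proof of Theorem 3.2 (Converses)

### D.1 Two indistinguishable perturbations

We perturb a law $P$ at random in two ways. The first raises $\gamma$ by at least a fixed fraction of the plug-in bias. For suitable parameters, the second raises it much less. No test can tell the two apart from $n$ observations. Put $\varepsilon_n=n^{-1/2}\log^2n$.

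**Lemma 2.** Let $\Gamma<\infty$, and let $n$ exceed a constant depending only on $\Gamma$. Take an integer $k\ge\log n$, and numbers $M\ge8k^2n$ and $\delta\in(0,1/2]$. Suppose $mb_m(P)\le Am^\beta$ for all $m$, where $\beta\in[1/2,1]$. Set
$$N=\lceil16M/\delta\rceil,\qquad B=4Ak\,\delta^\beta M^{\beta-1}.$$
Suppose a level-$\alpha$ test has $\mathbb E_{P'}[\tau]\le n$ for all $P'$ with $\gamma(P')\ge\gamma(P)+b_N(P)/2-\varepsilon_n$. Then
$$L\le n(\gamma(P)+B+\varepsilon_n).$$

*Proof.* Implied constants depend only on $\Gamma$.

*Step 1: interpolation weights.* Let $z_0=\delta$, and $z_j=j^2$ for $1\le j\le k$. The Lagrange weights $w_j=\prod_{i\ne j}z_i/(z_i-z_j)$ satisfy
$$\sum_jw_j=1,\qquad\sum_jw_jz_j^h=0\quad(1\le h\le k).\tag{10}$$
We have $1\le w_0\le(1-\pi^2/12)^{-1}\le6$. For $j\ge1$,
$$|w_j|=\frac\delta{j^2-\delta}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac{4\delta}{j^2}.$$
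Put $t_j=z_j/M\le1/(8n)$ and $c_j=|w_j|/t_j$. Then $c_j\le4\delta M/j^4$ for $j\ge1$, and $\sum_{j\ge0}c_j\le8M/\delta$.

*Step 2: the perturbations.* Let $\Pi_0,\dots,\Pi_k$ be independent Poisson processes with intensities $c_jP$. Define the random measures
$$\mu_+=\sum_{w_j>0}t_j\Pi_j,\qquad\mu_-=P+\sum_{w_j<0}t_j\Pi_j .$$
Both have mean $sP$, where $s=\sum_{w_j>0}w_j=1+\sum_{w_j<0}|w_j|\in[1,5]$.

For a finite measure $\mu$ of mass $|\mu|$, let $V(\mu)=|\mu|\,\gamma(\mu/|\mu|)$, with $V(0)=0$. This functional is convex and positively homogeneous, hence subadditive. Conditioning on the number of points and using concavity of $m\mapsto m^\beta$ gives $\mathbb EV(\Pi_j)\le c_j\gamma(P)+Ac_j^\beta$. Since $w_0>0$ and $\beta\ge1/2$,
$$\mathbb EV(\mu_-)\le s\gamma(P)+A\sum_{j\ge1}t_jc_j^\beta\le s\gamma(P)+B.\tag{11}$$

The measure $\mu_+$ consists of $D$ weighted points, where $D$ is Poisson with mean $c=\sum_{w_j>0}c_j\le N/2$. Given $D$, the locations are i.i.d. from $P$, and the weights are independent of the locations with mean $s/c$. Jensen's inequality over the weights gives
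$$\mathbb EV(\mu_+)\ge\frac sc\,\mathbb E\big[D(\gamma(P)+b_D(P))\big]=s\gamma(P)+s\,\mathbb E[b_{D+1}(P)]\ge s\big(\gamma(P)+b_N(P)/2\big).\tag{12}$$
The last step uses $\mathbb P(D\ge N)\le1/2$ and monotonicity of the bias.

*Step 3: concentration.* Let $\Lambda=1+\Gamma+\log n$. Consider the functionals $|\mu_\pm|$ and $\Lambda^{-1}\sup_{E\in\mathcal D_n}\mu_\pm\log E$. Adding a point to $\Pi_j$ changes each by at most $t_j$. The sum of $c_jt_j^2$ over the indices of either sign is at most $5/(8n)$. So Fact 5 applies with $a=v=1/n$, and we take $x=4\sqrt{\log n/n}$.

By (9), there are events $\mathcal G_\pm$ of probability at least $1-4n^{-4}$ on which
$$|\mu_\pm|=s+O(x),\qquad V(\mu_\pm)=\mathbb EV(\mu_\pm)+O(\Lambda x).$$
Write $P_\pm=\mu_\pm/|\mu_\pm|$. We have $0\le\mathbb EV(\mu_\pm)\le5\Gamma$ and $\Lambda x=o(\varepsilon_n)$. By (11) and (12), for large $n$ the following hold on the respective events:
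$$|\mu_\pm|\ge\tfrac12,\qquad\gamma(P_+)\ge\gamma(P)+\tfrac12b_N(P)-\varepsilon_n,\qquad\gamma(P_-)\le\gamma(P)+B+\tfrac12\varepsilon_n.\tag{13}$$

*Step 4: indistinguishability.* Given $\mu_\pm$, let $\xi_\pm$ be a Poisson process with intensity $4n\mu_\pm$. Each point of $\Pi_j$ then appears a Poisson number of times, with mean $y_j=4nt_j\le1/2$.

By the marking theorem, $\xi_\pm$ is distributed as $\sum_{l\ge1}l\,\Xi_l^\pm$, where the $\Xi_l^\pm$ are independent Poisson processes with intensities $\lambda_l^\pm P$. With $q_l(y)=e^{-y}y^{l-1}/l!$, the rates are
$$\lambda_l^+=4n\sum_{w_j>0}w_jq_l(y_j),\qquad\lambda_l^-=4n\Big(q_l(0)+\sum_{w_j<0}|w_j|q_l(y_j)\Big).$$
By (10), Taylor terms of degree at most $k$ cancel in $\lambda_l^+-\lambda_l^-$. The absolute values of the degree-$h$ coefficients of the $q_l$ sum over $l$ to at most $2^{h+1}/(h+1)!$. Since $\sum_j|w_j|\le10$, for large $n$,
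$$\sum_l|\lambda_l^+-\lambda_l^-|\le40n\sum_{h>k}\frac2{(h+1)!}\le\frac{80n}{k!}\le n^{-4}.$$
Coupling each pair $\Xi_l^\pm$ through its common intensity shows that the laws of $\xi_+$ and $\xi_-$ are within $n^{-4}$ in total variation.

*Step 5: running the test.* List the points of $\xi_\pm$, with multiplicity, in random order. Given $\mu_\pm$, this is an i.i.d. sample from $P_\pm$ of independent Poisson length with mean $4n|\mu_\pm|$. On $\mathcal G_\pm$, the length is at least $n$ except with exponentially small probability. Let $F$ be the event that the length is at least $n$ and the test stops within the first $n$ points.

On $\mathcal G_+$, the hypothesis and (13) give $\mathbb E_{P_+}[\tau]\le n$. Markov's inequality then gives $\mathbb P_{P_+}(\tau\le n)\ge1/(n+1)$. So $F$ has probability at least $1/(n+1)-O(n^{-4})$ under $\xi_+$. By Step 4, the same holds under $\xi_-$.

Hence some realization $P_-$ satisfying (13) has $\mathbb P_{P_-}(\tau\le n)\ge1/(2n)$. Lemma 4 with $\theta=\sqrt{\log n/n}$ gives $L\le n\gamma(P_-)+O(\sqrt{n\log n})$. Together with (13), this proves the lemma. ∎

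Now take $k=\lceil\log n\rceil$ and $M=8k^2n$, and suppose $mb_m\le Am^\beta$ for all $m$. For any $P$ and any $u>\rho^*(n)$, put
$$L=n\big(\gamma(P)+b_N(P)/2-\varepsilon_n\big)-u .$$
If $L>0$, the definition of $\rho^*$ provides a level-$e^{-L}$ test satisfying the hypothesis of Lemma 2. If $L\le0$, the conclusion of the lemma is trivial. Taking the supremum over $P$ and letting $u\downarrow\rho^*(n)$, we obtain
$$b_{\lceil16M/\delta\rceil}\le\frac{2\rho^*(n)}n+4\varepsilon_n+8Ak\,\delta^\beta M^{\beta-1}.\tag{14}$$

### D.2 Proof of part (a)

If $\Gamma<\infty$ and $b_n\to0$, we use a fixed class $\mathcal D_i$ in Theorem 2.1(b), together with the following bound. By (9), $b_m(\mathcal D_i)\le b_m+1/i$. So the plug-in test satisfies (1) with an overhead $\rho_i$ such that
$$\limsup_n\rho_i(n)/n\le\big(1+1800(1+\Gamma+\log i)\big)/i .$$
Each $\rho_i$ is nondecreasing, and the right side tends to zero as $i\to\infty$. Hence $1+\inf_i\rho_i$ is a nondecreasing overhead that is $o(n)$. By (2), the test is uniformly optimal.

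Suppose $\Gamma=\infty$. Fix $Q\in\mathcal P_0$ and $t\in(0,1)$, and choose $P'$ with $\gamma(P')\ge(g+1)/t$. The bets $(1+E^{(i)})/2$ show that $P=(1-t)Q+tP'$ has $\gamma(P)\ge t\gamma(P')-\log2\ge g$. But $\mathbb P_P(\tau\le n)\le\alpha+nt$, so $\mathbb E_P[\tau]\ge n(1-\alpha-nt)$. Letting $t\downarrow0$ and then $n\to\infty$ shows that the supremum is infinite.

Finally, suppose $\Gamma<\infty$ and $(\tau_\alpha)$ is uniformly optimal. Fix $\epsilon>0$. Given $n$ and $\alpha$, use the test $\tau_{\alpha'}$ with $\log(1/\alpha')=L+\epsilon n/2$. If $n\gamma(P)\ge L+\epsilon n$, then $\gamma(P)\ge\epsilon$, and
$$\mathbb E_P[\tau_{\alpha'}]\le(1+o(1))\,n\Big(1-\frac\epsilon{2\Gamma}\Big)\le n$$
for large $n$, uniformly in $\alpha$ and $P$. Thus $\rho^*(n)=o(n)$. Apply (14) with $\beta=1$, $A=\Gamma$ and $\delta=1/n$. The right side tends to zero, and $b_n$ is monotone, so $b_n\to0$. ∎

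### D.3 Proof of part (b)

Theorem 3.1 gives $\operatorname{ex}(\rho^*)\le\operatorname{ex}(\rho_0)\le\operatorname{ex}(nb_n)$. Suppose that $\beta_0=\operatorname{ex}(\rho^*)$ is smaller than $\beta_1=\operatorname{ex}(nb_n)$. Then $1/2<\beta_1\le1$.

Use (14) with $\delta=n^{-\eta}$ and $\beta\downarrow\beta_1$, or with $\beta=1$ if $\beta_1=1$. The index $N=\lceil16M/\delta\rceil$ equals $n^{1+\eta+o(1)}$, and
$$b_N\le n^{\max\{\beta_0-1,\ \beta_1-1-\eta\beta_1\}+o(1)}.$$
Both entries of the maximum are smaller than $(1+\eta)(\beta_1-1)$. For the first, this holds when $\eta>0$ is small. For the second, it is equivalent to $\beta_1>1/2$.

Consecutive values of $N$ have bounded ratio, and $b_n$ is monotone. So $nb_n=O(n^{\beta'})$ for some $\beta'<\beta_1$, a contradiction.

Now let $nb_n\asymp n^\beta$. The left side of (14) is at least $c\,\delta^{1-\beta}M^{\beta-1}$. Choose $\delta=(c_1/k)^{1/(2\beta-1)}$, with $c_1$ so small that the last term of (14) is at most half of this. Both $1/\delta$ and $M/n$ are of the order of powers of $\log n$, and $\varepsilon_n$ is negligible because $\beta>1/2$. The lower bound on $\rho^*$ follows. The upper bound is Theorem 3.1(b). ∎

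### D.4 Proof of part (c)

Let $\kappa$ be the constant of Lemma 4, and let $K=\lceil\kappa+5\rceil$. Fix $N\ge1$, and put $u=\rho(KN)$. Constants $C$ depend only on $\Gamma$.

*Step 1: from stopping times to wealth.* Let $P$ have $\gamma=\gamma(P)$ with $N\gamma\ge\max(u,1)$. Consider the betting test $\tau$ with $L=\lceil(\kappa+3)N\gamma\rceil$, and let $Z_i=\prod_{l\le i}E_l(X_l)$ be its wealth.

Lemma 4 with $\theta=1$ gives $\mathbb P_P(\tau\le N)\le e^{-N\gamma}$. Hence $\gamma\,\mathbb E_P[\tau\wedge N]\ge N\gamma-1$. The integer $n=\lceil(L+u)/\gamma\rceil$ is at most $KN$, so (1) gives $\gamma\,\mathbb E_P[\tau]\le L+u+\Gamma$.

The variables $\Gamma-\log E_i(X_i)$ are nonnegative, with conditional means at least $\Gamma-\gamma$. Their sum up to $\tau$ is at most $\Gamma\tau$, so it is integrable. Summing them over $\tau\wedge N<i\le\tau$, and using $\log Z_\tau\ge L$, gives
$$\mathbb E_P[\log Z_{\tau\wedge N}]\ge L-\gamma\,\mathbb E_P[\tau-\tau\wedge N]\ge N\gamma-u-\Gamma-1 .$$

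Let $\bar Z$ be the average of the constant process $1$ and the stopped wealth processes for $L=1,\dots,\lceil(\kappa+3)N\Gamma\rceil$. Convex combinations of bets are bets, so $\bar Z_N=\prod_{i\le N}\bar E_i(X_i)$ for predictable bets $\bar E_i$. The constant process handles the laws with $N\gamma(P)<\max(u,1)$. Therefore, for every $P$,
$$\mathbb E_P[\log\bar Z_N]\ge N\gamma(P)-u-C\log(2N).\tag{15}$$

*Step 2: a half-observed population.* Draw $Y_1,\dots,Y_{2N}$ i.i.d. from $P$, with empirical measure $P_Y$. Let $X_i=Y_{I_i}$, where $I_1,\dots,I_N$ are independent uniform indices. Applying (15) to $P_Y$ and averaging gives
$$\sum_{i\le N}\mathbb E[P_Y\log\bar E_i]\ge N\big(\gamma(P)+b_{2N}(P)\big)-u-C\log(2N).$$

Choose a set $S$ of $N$ indices containing $I_1,\dots,I_N$, as a function of these indices alone. Then $P_Y=(P_S+P_{S^c})/2$, where $P_S$ and $P_{S^c}$ are the empirical measures of the two halves.

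Given the indices and $(Y_j)_{j\in S}$, the bet $\bar E_i$ is fixed, and the other half is i.i.d. from $P$. So $\mathbb E[P_{S^c}\log\bar E_i]\le\gamma(P)$. Also $P_S\log\bar E_i\le\gamma(P_S)$, which has mean $\gamma(P)+b_N(P)$. Each summand above is thus at most $\gamma(P)+b_N(P)/2$, and
$$2Nb_{2N}(P)-Nb_N(P)\le2\rho(KN)+C\log(2N).$$
Summing over powers of two and using monotonicity of the bias,
$$nb_n\le C\sum_{2^q\le n}\big(\rho(K2^q)+q+1\big).$$
This is at most $C\log(2n)\big(\rho(Kn)+\log(2n)\big)$. It is $O(n^\beta)$ when $\rho(n)=O(n^\beta)$ with $\beta>0$. Substituting into $\rho_0$ proves both claims. ∎

## E Proof of Proposition 1 (Wasserstein Balls)

For every $P$, the mixture $(1-r/\sqrt d)U+(r/\sqrt d)P$ lies in $\mathcal P_0$. So $\Gamma\le\log(\sqrt d/r)$. We use the dual formula $\mathsf W_1(Q,U)=\sup_f(Qf-Uf)$, where $f$ ranges over $1$-Lipschitz functions.

**Upper bound on the bias.** Let $Q^*$ attain $\gamma(P)$, and let $\ell=\log(dP/dQ^*)$. Put $T=n^{1/(d+1)}$ and $h=\min(e^{-\ell},T)$. Then $hP\le Q^*$ and $Ph^2\le T$. Also
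$$-P\log h=\gamma(P)+P\big(\log(e^{-\ell}/T)\big)_+\le\gamma(P)+1/T .$$

Let $\zeta$ be the supremum of $|(\widehat P_n-P)(hf)|$ over $1$-Lipschitz $f$ with $|f|\le\sqrt d$. Define
$$\nu=h\widehat P_n+(Q^*-hP)+(1+1/r)\zeta\,U .$$
This is a nonnegative measure with mass between $1+\zeta/r$ and $1+(2+1/r)\zeta$. If $f$ is $1$-Lipschitz and $Uf=0$, then $\nu f\le r+\zeta$. Hence $\nu/|\nu|\in\mathcal P_0$. Since $\nu\ge h\widehat P_n$,
$$\gamma(\widehat P_n)\le-\widehat P_n\log h+(2+1/r)\zeta .$$

To bound $\zeta$, we use the multiscale argument of Dudley (1969). Approximate $f$ by its values at the centres of the dyadic cubes of side $2^{-j}$, for $j=0,\dots,J$. By the Cauchy–Schwarz inequality, the cubes $I$ at level $j$ satisfy
$$\sum_I\mathbb E|(\widehat P_n-P)(h\mathbf 1_I)|\le2^{jd/2}\sqrt{T/n}.$$
Since $Ph\le1$, telescoping the approximations gives
$$\mathbb E\zeta\le C_d\Big(2^{-J}+\sum_{j=0}^J2^{j(d/2-1)}\sqrt{T/n}\Big).$$
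For $d\ge3$ and $2^J\asymp T$, this is $O(1/T)$. Thus $b_n=O(n^{-1/(d+1)})$.

**Lower bound on the bias.** Let $s=\sqrt{2r}<1$ and $f(x)=(s-x_1)_+$, so that $Uf=r$. Let $Q$ be the image of $U$ under the map that resets $x_1$ to zero when $x_1<s$. Then $Q\in\mathcal P_0$ and $Qf=2r$.

For any nonnegative $1$-Lipschitz $f'$, the function $f'/(Uf'+r)$ is a bet. In particular, $E=(f+\epsilon)/(2r+\epsilon)$ is a bet, and $QE=1$. Let $P_\epsilon$ have density $E$ with respect to $Q$. Then
$$P_\epsilon\log E\le\gamma(P_\epsilon)\le\mathrm{KL}(P_\epsilon\|Q)=P_\epsilon\log E .$$
So $\gamma(P_\epsilon)=P_\epsilon\log E$, which tends to $\log(1/s)>g$ as $\epsilon\downarrow0$.

Draw $n$ points from $P_\epsilon$. Each lies in $\{x_1=0\}$ or in $\{x_1\ge s\}$. Let $I$ index those of the second kind, so that $\mathbb E|I|\le n\epsilon/s^2$. Define
$$f'(x)=\max\Big\{(s+\epsilon-x_1)_+,\ \max_{i\in I}(\epsilon-\|x-X_i\|)_+\Big\}.$$
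This function is nonnegative and $1$-Lipschitz, and $f'\ge f+\epsilon$ at every sample point. Moreover,
$$\mathbb E[Uf'+r]\le2r+s\epsilon+\epsilon^2/2+2^dn\epsilon^{d+2}/s^2 .$$
Choose $\epsilon=\epsilon(n)$ by $n\epsilon^{d+1}=(1-s)s^22^{-d-2}$. For large $n$, the last display is at most $2r+\epsilon-(1-s)\epsilon/2$. Using the bet $f'/(Uf'+r)$ and Jensen's inequality,
$$b_n(P_{\epsilon(n)})\ge\log\frac{2r+\epsilon}{\mathbb E[Uf'+r]}\ge c\,n^{-1/(d+1)}.\tag{16}$$

**Stopping times.** The upper bound follows from Theorem 3.1(b) and (2). For the lower bound, set
$$\beta=\frac d{d+1},\quad\bar n=\lceil L/g\rceil,\quad k=\lceil\log\bar n\rceil,\quad M=8k^2\bar n,\quad\delta=(c_1/k)^{1/(2\beta-1)}.$$
Take $N$ and $B$ as in Lemma 2, with $A$ given by the upper bound on the bias. Let $P=P_{\epsilon(N)}$ and $\Delta=b_N(P)$. For small $\alpha$ we have $\gamma(P)\ge g$. By (16),
$$\Delta\ge c\,\delta^{1-\beta}M^{\beta-1}\ge c'L^{\beta-1}(\log L)^{-(3d-1)/(d^2-1)}\ge c'L^{\beta-1}/\log L .$$
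The first inequality also shows that $B\le\Delta/8$ when $c_1$ is small enough.

Let $n$ be the largest integer with $n(\gamma(P)+\Delta/4)<L$. Then $n\le\bar n$ and $n\asymp L$. So $\varepsilon_n\le\Delta/8$ for small $\alpha$, and the conclusion of Lemma 2 fails.

Consequently, for every level-$\alpha$ test there is a $P'$ with $\gamma(P')\ge\gamma(P)+3\Delta/8$ and
$$\mathbb E_{P'}[\tau]>n\ge\frac L{\gamma(P)+\Delta/4}-1\ge\frac L{\gamma(P')}+\frac{L\Delta}{8\Gamma^2}-1 .$$
This proves the lower bound. ∎

## F Auxiliary Lemmas

Both lemmas are under Assumption 1.

**Lemma 3.** The infimum defining $\gamma(P)$ is attained. There are bets $E^{(1)},E^{(2)},\dots$ with bounded continuous logarithms such that $\gamma(P)=\sup_iP\log E^{(i)}$ for all $P$. If $\Gamma<\infty$, then every $P$ admits a $Q\in\mathcal P_0$ with $Q\ge e^{-\Gamma}P$, and every bet is at most $e^\Gamma$.

*Proof.* Attainment follows from compactness and lower semicontinuity. As in Shekhar (2025), Facts 2 and 3 give $\gamma(P)=\sup_fP\log E_f$. Here $f$ ranges over bounded continuous functions, and $E_f=e^f/\sup_{Q\in\mathcal P_0}Qe^f$.

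For rational $q$, the weakly open sets $\{P:P\log E_f>q\}$ cover $\{\gamma>q\}$. The weak topology is second countable, so countably many of them suffice. Collect the corresponding bets over all rational $q$.

Let $\Gamma<\infty$. For the point mass at $x$, attainment gives a null $Q$ with $Q(\{x\})\ge e^{-\Gamma}$. This bounds every bet by $e^\Gamma$. The domination $Q\ge e^{-\Gamma}P$ extends to finitely supported $P$ by convexity. It extends to all $P$ by weak approximation and compactness. ∎

**Lemma 4.** Let $\Gamma<\infty$ and $\kappa=(2+\Gamma)e^\Gamma/2$. For every level-$\alpha$ test, all $P$ and $n$, and all $\theta\in(0,1]$,
$$L\le(1+\kappa\theta)\,n\gamma(P)+\frac2\theta\log\frac1{\mathbb P_P(\tau\le n)}.$$

*Proof.* Let $Q^*$ attain $\gamma(P)$, and let $\ell=\log(dP/dQ^*)$. We first show that $\ell\le\Gamma$ holds $P$-almost surely.

Suppose $D=\{\ell>\Gamma\}$ has $P(D)>0$. By Lemma 3, some null $Q$ dominates $e^{-\Gamma}P(\cdot\mid D)$. Put $h=e^{\ell-\Gamma}\mathbf 1_D/P(D)$. Then
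$$(1-t)Q^*+tQ\ge(1-t+th)e^{-\ell}P .$$
Minimality of $Q^*$ gives $P\log(1-t+th)\le0$. Dividing by $t$ and letting $t\downarrow0$, Fatou's lemma gives $Ph\le1$. This contradicts the definition of $D$.

Since $Pe^{-\ell}\le1$, we have $P\phi(-\ell)\le\gamma(P)$. By (4), $P\phi(\theta\ell)\le\kappa\theta^2\gamma(P)$. Hence
$$\log Pe^{\theta\ell}\le\theta(1+\kappa\theta)\gamma(P).$$
Let $\Sigma=\sum_{i\le n}\ell(X_i)$. Then $\mathbb E_P[e^{-\Sigma}\mathbf 1_{\tau\le n}]\le\mathbb P_{Q^*}(\tau\le n)\le\alpha$. Hölder's inequality gives
$$\mathbb P_P(\tau\le n)^{1+\theta}\le\alpha^\theta\,\mathbb E_P[e^{\theta\Sigma}]\le\alpha^\theta e^{n\theta(1+\kappa\theta)\gamma(P)}.$$
Take logarithms and use $1+\theta\le2$. ∎
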